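# Learning Linear Output Codes in Subexponential Time under Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear output code labels a point of $\mathbb R^d$ according to the signs of $m$ linear functions. We show that every such classifier can be learned under every distribution in time $\exp(\tilde O(m^3\sqrt d))$. The code matrix and the decoding rule may be unknown and arbitrary, and no margin is assumed. The previous bound for this class was $\exp(\sqrt d\,(\log d)^{O(m)})$. The range of subexponential learnability thus grows from fewer than $\log d$ halfspaces to nearly $d^{1/6}$.

The result follows from a structure theorem. Unlabeled data alone determine a subexponential family of large regions such that every output code is nearly constant on one of them. The exponent in this theorem is optimal up to a factor $m^2$ and logarithms. We also obtain distribution-free learners for bounded label noise and for ReLU networks with one hidden layer and unbounded weights.

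## 1 Introduction

**Motivation:** An output code [9] assigns a binary codeword to each class, predicts each bit with a linear separator, and decodes the result. If the code matrix is known and no separator ever errs, the separators can be trained one at a time by linear programming. Otherwise a class label does not reveal the individual bits, and the learner faces an unknown function of $m$ unknown halfspaces.

Balcan, Dick and Mansour [4] showed that an accurate code can leave a trace in unlabeled data. Their algorithms find groups of points that share a label and then label the groups. They need regularity of the density, conditions on the code matrix, and a sample exponential in the dimension. They ask when the last requirement can be substantially relaxed.

**Overview:** We ask how much of this program survives when the only assumption is that a linear output code exists. Label-homogeneous groups turn out to exist for every distribution and every code of moderate length, and a short list of candidates can be computed without labels. This gives a learner with subexponential time and sample size. It also uses subexponentially many labels, so it does not match the label counts that [4] obtains under distributional assumptions.

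**Our results:** We allow any classifier $f^*(x)=F(\operatorname{sign}h_1(x),\dots,\operatorname{sign}h_m(x))$, where the $h_i$ are affine and $F$ is arbitrary. This covers every decoding rule and up to $2^m$ classes. It also covers threshold networks of any depth that read their input through a first layer of $m$ units.

**Homogeneous regions:** From any finite set $S\subset\mathbb R^d$ we compute at most $e^K$ subsets, where $K=\tilde O(m^3\sqrt d)$. For every choice of $m$ hyperplanes, one subset contains an $e^{-K}$ fraction of $S$ and lies almost entirely in one cell of the arrangement (Theorem 1). Any such family needs $K=\Omega(m\sqrt d)$, for $m$ up to order $\sqrt d$ (Theorem 2).

The difficulty is that biasing the data toward one side of a hyperplane can magnify the errors left by earlier hyperplanes. If each bias must dominate the later ones, the cost is exponential in $m$. We instead fix all signs at once. This is possible when no reweighting of a certain simple form makes the variance along a normal small. When one does, we stretch space to increase the margin. The normals are unknown, but the decision to stretch depends on them only through quadratic forms, and these can be predicted with $O(\log d)$ mistakes.

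**Learning:** Labeling and removing one region at a time gives a PAC learner with running time
$$\exp\big(O(m^3\sqrt d\,\log^{7/2}d)\big)\cdot\operatorname{poly}(1/\epsilon,\log(1/\delta))$$
(Theorem 3). For $m\le d^{1/6-a}$, the first factor is $\exp(\tilde O(d^{1-3a}))$.

**Noisy labels and ReLU networks:** If each label is corrupted with probability at most $\nu$, the same method attains error $\nu+\epsilon$ (Theorem 4). For a sum of $m$ ReLUs, it finds a predictor that is exactly correct on a $1-\epsilon$ fraction of inputs (Theorem 5).

## 2 Related Work

The closest work is that of Alman, Patel and Servedio [3]. They learn functions of $m$ halfspaces under arbitrary distributions in time $\exp(\sqrt d\,(\log d)^{O(m)})$, which is subexponential only for $m=O(\log d/\log\log d)$. We follow their plan of using Forster's transform [11] to seek a region on which the halfspaces are nearly constant. For an intersection of two halfspaces, the bound was recently sharpened to $2^{O(\sqrt d)}$ [22]. Faster algorithms are known under distributional or margin assumptions [15, 18]. Under lattice assumptions, polynomial time is impossible already for intersections of $\omega(\log\log d)$ halfspaces [20].

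Several ideas in our proof come from elsewhere.

- The choice of signs in Lemma 4 adapts Bang's solution of the plank problem [5].
- Reweightings of cost about $\sqrt d$ appear in work of Lovett [16] and of Barak, Kothari and Steurer [6].
- Stretching space to gain margin underlies the rescaled perceptron [10].
- Our carving step resembles density-restoring partitions [14].
- Replacing an unknown unit vector by a few corrected predictions is Aaronson's method for simulating quantum messages [1]. We use its matrix multiplicative weights form [2, 21].
- Labeling regions in sequence was used for a single halfspace with bounded noise in [7].

## 3 Preliminaries

We append a constant coordinate $1$ to every instance and let $d\ge2$ be the resulting dimension. Thus instances are nonzero and the $h_i$ are linear. Throughout, $m\le d$, samples are multisets, and $\|\cdot\|$ is the Euclidean norm. The predicted codeword of $x$ is $h(x)=(\operatorname{sign}h_1(x),\dots,\operatorname{sign}h_m(x))$. A finite set is *$\eta$-homogeneous* if all but an $\eta$ fraction of its points have the same predicted codeword.

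Running time counts operations on real numbers. We treat the eigendecomposition and exponential of a symmetric $d\times d$ matrix as computable in $\operatorname{poly}(d)$ operations. A *program of size $s$* is a loop-free program with at most $s$ arithmetic operations and comparisons, which may use real constants.

**Fact 1 (Forster decomposition [8]).** Given a finite $S\subset\mathbb R^d\setminus\{0\}$, a randomized algorithm using $\operatorname{poly}(|S|,d)$ operations finds, with high probability, a subspace $V$ of dimension $r\ge1$ and an invertible linear map $A:V\to\mathbb R^r$ such that $|S\cap V|\ge r|S|/d$ and
$$\frac1{|S\cap V|}\sum_{x\in S\cap V}\frac{(u^\top Ax)^2}{\|Ax\|^2}\ge\frac1{2r}\qquad\text{for every unit }u\in\mathbb R^r .$$

The output can be checked, so we repeat the algorithm until it succeeds and bound expected time.

**Fact 2 ([13]).** The sets accepted by programs of size $s$ have VC dimension $\operatorname{poly}(s,d)$.

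Indeed, [13] gives $O(s^2)$ when only the constants vary, and there are $(s+d)^{O(s)}$ choices for the rest of the program.

## 4 Homogeneous Regions

In this section the algorithm sees neither the labels nor the separators.

**Theorem 1.** Let $0<\eta\le1/(8d)$ and $K=Cm^3\sqrt d\,\ln^{7/2}(1/\eta)$, where $C$ is a sufficiently large absolute constant. Given a finite sample $S_0$, Algorithm 2 runs in expected time $e^K\operatorname{poly}(|S_0|)$ and outputs at most $e^K$ subsets of $S_0$, each cut out by a program of size at most $e^K$. For every $h_1,\dots,h_m$, one of these subsets is $\eta$-homogeneous and has at least $e^{-K}|S_0|$ points.

Before giving the algorithm we define the objects it works with. Set
$$t=2\Big\lceil128\sqrt{d\ln(12m/\eta)}\Big\rceil,\qquad \gamma=\frac1{td},\qquad B=(5d)^{mt},\qquad N=\lceil2000\,m\ln d\,\ln(dt)\rceil .$$
Note that $t\ge256\sqrt d$ and $16dN<B$.

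**Frames.** A *frame* on a set $S$ is a map $z$ from $S$ to the unit ball of $\mathbb R^d$ that is an affine function of $Ax/\|Ax\|_1$, for some linear map $A$. The frame *represents* $h_i$ if, for some unit vector $u$ and scalar $c$, the function
$$\ell(x)=u^\top z(x)+c$$
has the same sign as $h_i(x)$ throughout $S$. We call $|\ell(x)|$ the margin of $x$. The algorithm knows its frames, but $u$, $c$ and $\ell$ appear only in the analysis.

**Weights.** Suppose we have frames $z_i$ for $i$ in a set $I$ of *active* indices. A *weight* is a product of at most $mt$ functions of the forms
$$(z_i(x)_a+v)^2+1/d\qquad\text{and}\qquad 2-\|z_i(x)\|^2,$$
where $i\in I$, $a\in[d]$ and $v\in\gamma\mathbb Z\cap[-1,1]$. The empty product is allowed. There are $\exp(O(mt\log(dt)))$ weights. Each factor lies in $[1/d,5]$, so every weight satisfies $\max w\le B\min w$.

For $R\subseteq S$, let $P_{R,w}$ be the distribution on $R$ proportional to $w$. Let $\mu_i(R,w)$ be the mean of $z_i$ under $P_{R,w}$. Let $Q_i(R,w)$ be the orthogonal projection onto the eigenvectors of the covariance of $z_i$ under $P_{R,w}$ whose eigenvalues are at most $1/(128d)$.

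**Predictions.** Each active index has a symmetric matrix $M_i$, and we put $\rho_i=e^{M_i}/\operatorname{tr}e^{M_i}$. The algorithm uses $\operatorname{tr}(\rho_iQ)$ to predict the unknown number $u_i^\top Qu_i$. The first routine removes the places where some normal is predicted to have small variance.

> **Algorithm 1: Carving.**
> **Input:** A set $S$, with frames $z_i$ and matrices $M_i$ for $i\in I$.
> 1. Set $R=S$.
> 2. While $|R|>|S|/B$ and some $i\in I$ and weight $w$ satisfy $\operatorname{tr}(\rho_iQ_i(R,w))\ge1/2$:
>    - Put $Q=Q_i(R,w)$ and $\mu=\mu_i(R,w)$.
>    - Output the *part* $\{x\in R:\|Q(z_i(x)-\mu)\|\le1/8\}$ with tag $(i,Q,\mu)$, and delete it from $R$.
> 3. If $|R|>|S|/B$, output $R$ as the *core*.

To *stretch* a frame $z$ by $(Q,\mu)$ is to replace it with
$$z'=\sqrt{16/17}\,\big((\mathrm{Id}-Q)z+2Q(z-\mu)\big).$$
On a part with this tag, $\|z'\|^2\le\frac{16}{17}(1+\frac4{64})=1$, so $z'$ is again a frame.

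> **Algorithm 2: Region search.**
> **Input:** Sample $S_0$, parameters $m$ and $\eta$.
>
> Start with $S=S_0$ and explore every sequence of choices below. For $j=1,\dots,m$:
> 1. Apply Fact 1 to $S$ and replace $S$ by $S\cap V$. Create the frame $z_j(x)=Ax/\|Ax\|_1$, padded with zeros. Set $I=[j]$ and $M_i=0$ for all $i\in I$.
> 2. Make at most $N$ moves. Before each move, run Algorithm 1. A move is one of the following:
>    - (a) Remove an index from $I$.
>    - (b) Replace $S$ by a part with tag $(i,Q,\mu)$, stretch $z_i$ by $(Q,\mu)$, and set $M_i=0$.
>    - (c) Replace $S$ by a part with tag $(i,Q,\mu)$ and subtract $Q/8$ from $M_i$.
>    - (d) Replace $S$ by the core $R$, choose $i\in I$ and a weight $w$, and add $Q_i(R,w)/8$ to $M_i$.
> 3. Run Algorithm 1, abandoning the branch if there is no core $R$. Replace $S$ by a nonempty set $\{x\in R:w(x)\ge2^q\}$, where $w$ is a weight and $q\in\mathbb Z$.
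>
> Output the set $S$ at the end of each completed branch.

We fix an order on the pairs $(i,w)$, so that Algorithm 1 is deterministic. The proof of Theorem 1 uses four lemmas. The first says that carving can preserve any subset of interest.

**Lemma 1.** Algorithm 1 outputs at most $B^2$ parts. If $G\subseteq S$ has density $\beta>2/B$, then some part, or the core, has at least $|S|/B^3$ points, of which at least a $\beta-2/B$ fraction lie in $G$.

*Proof.* Under $P_{R,w}$, the mean of $\|Q(z_i-\mu)\|^2$ is at most $1/128$. By Markov's inequality the part has probability at least $1/2$. Each point has probability at most $B/|R|$, so the part has at least $|R|/(2B)$ points. The loop therefore runs at most $2B\ln B+1\le B^2$ times.

Discard the parts with fewer than $|S|/B^3$ points, and discard the final $R$ if it is not a core. This removes at most $2|S|/B$ points. The remaining sets are disjoint and contain at least $(\beta-2/B)|S|$ points of $G$, so one of them has the stated density. ∎

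The next two lemmas limit the number of useful moves.

**Lemma 2.** Suppose $z$ represents $h_i$ through $\ell=u^\top z+c$, and $u^\top Qu\ge1/4$. Then the stretched frame represents $h_i$ through $\lambda\ell$, for a constant $\lambda\ge\sqrt{8/7}$.

*Proof.* Let $v=\sqrt{17/16}\,\big((\mathrm{Id}-Q)u+\frac12Qu\big)\ne0$. Then $\ell=v^\top z'+c+u^\top Q\mu$, and
$$\|v\|^2=\tfrac{17}{16}\big(1-\tfrac34u^\top Qu\big)\le\tfrac{17}{16}\cdot\tfrac{13}{16}<\tfrac78 .$$
Take $\lambda=1/\|v\|$. ∎

**Lemma 3.** Fix a unit vector $u$ and start from $M=0$. Call an update $M\leftarrow M+sQ/8$ a *correction* if $s\in\{\pm1\}$, $Q$ is an orthogonal projection, and
$$s\big(u^\top Qu-\operatorname{tr}(\rho Q)\big)\ge1/4,\qquad\rho=e^M/\operatorname{tr}e^M .$$
Any sequence of corrections has length at most $64\ln d$.

*Proof.* The potential $\Psi=\ln\operatorname{tr}e^M-u^\top Mu$ is nonnegative and starts at $\ln d$. The Golden–Thompson inequality and the bound $e^y\le1+y+y^2$ for $|y|\le1$ give
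$$\operatorname{tr}e^{M+sQ/8}\le\operatorname{tr}(e^Me^{sQ/8})\le\operatorname{tr}(e^M)\Big(1+\frac s8\operatorname{tr}(\rho Q)+\frac1{64}\Big).$$
Hence a correction changes $\Psi$ by at most $-\frac1{32}+\frac1{64}=-\frac1{64}$. ∎

The last lemma fixes all active bits of the codeword together.

**Lemma 4.** For $i\in I$, let $\ell_i=u_i^\top z_i+c_i$ with $\|u_i\|=1$ and $|c_i|\le2$. Suppose every $\ell_i$ has variance at least $1/(512d)$ under $P_{R,w}$ for every weight $w$. Then there are signs $s_i$, a weight $w$ and an integer $q$ such that $\{x\in R:w(x)\ge2^q\}$ has at least $|R|/(4B)$ points, and all but an $\eta$ fraction of them satisfy $s_i\ell_i(x)\ge\gamma$ for every $i\in I$.

*Proof.* Round each coordinate of $u_i$ toward zero to a multiple of $\gamma$, obtaining $\hat u_i$. Then $\|\hat u_i\|\le1$ and $\|\hat u_i-u_i\|\le1/t$. Put
$$Y_i=(\hat u_i^\top z_i+c_i)/4\in[-3/4,3/4].$$
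Under every $P_{R,w}$, the standard deviation of $4Y_i$ is at least $(512d)^{-1/2}-1/t\ge1/(32\sqrt d)$. So $Y_i$ has variance at least $\sigma^2:=2^{-14}/d$.

The identity
$$4(1\pm Y_i)=\frac12\sum_{a=1}^d\Big((z_{i,a}\pm\hat u_{i,a})^2+\frac1d\Big)+\frac{2-\|z_i\|^2}2+\frac{1-\|\hat u_i\|^2}2+(2\pm c_i)$$
shows that every product
$$\prod_{i\in I}(1+Y_i)^{a_i}(1-Y_i)^{b_i},\qquad a_i,b_i\in\mathbb Z_{\ge0},\quad a_i+b_i\le t,\tag{1}$$
is a nonnegative combination of weights. The distribution on $R$ proportional to (1) is therefore a mixture of distributions $P_{R,w}$. By the law of total variance, each $Y_i$ has variance at least $\sigma^2$ under it.

Choose $s\in\{\pm1\}^I$ to maximize $\sum_{x\in R}\prod_{i\in I}(1+s_iY_i(x))^t$, and let $\pi$ be the distribution proportional to the summand. Fix $i\in I$ and write $Y=s_iY_i$. For $a=0,\dots,t$, define
$$Z(a)=\sum_{x\in R}(1+Y)^a(1-Y)^{t-a}\prod_{i'\ne i}(1+s_{i'}Y_{i'})^t .$$
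The choice of $s$ gives $Z(0)\le Z(t)$. For $0<a<t$, take expectations under the distribution proportional to $(1+Y)^{a-1}(1-Y)^{t-a-1}\prod_{i'\ne i}(1+s_{i'}Y_{i'})^t$, which has the form (1). Then
$$\frac{Z(a+1)Z(a-1)}{Z(a)^2}=\frac{\mathbb E(1+Y)^2\;\mathbb E(1-Y)^2}{(1-\mathbb EY^2)^2}=1+\frac{4\operatorname{Var}Y}{(1-\mathbb EY^2)^2}\ge e^{2\sigma^2}.$$
Thus the sequence $\ln Z(a)-\sigma^2a^2$ is convex. Since $t$ is even,
$$Z(t/2)\le\sqrt{Z(0)Z(t)}\;e^{-\sigma^2t^2/4}\le\frac\eta{12m}\,Z(t).$$

Now $Z(t/2)/Z(t)=\mathbb E_\pi\big[\big(\fr ac{1-Y}{1+Y}\big)^{t/2}\big]$, and the quantity in brackets is at least $1/3$ when $Y\le1/t$. Hence $\pi(Y\le1/t)\le\eta/(4m)$. When $Y>1/t$ we have $s_i\ell_i\ge4/t-1/t\ge\gamma$. So the set $E=\{x\in R:s_i\ell_i(x)<\gamma\text{ for some }i\in I\}$ satisfies $\pi(E)\le\eta/4$. Because $\pi$ is a mixture of distributions $P_{R,w}$, some weight $w$ has $P_{R,w}(E)\le\eta/4$.

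It remains to pass to a level set. Round $w$ down to a power of two at each point, obtaining $\tilde w$, and put $W=\sum_{x\in R}\tilde w(x)$. Each set $L_\theta=\{x\in R:\tilde w(x)>\theta\}$ with $\theta>0$ has the required form, and
$$\int_0^\infty|L_\theta|\,d\theta=W,\qquad\int_0^\infty|L_\theta\cap E|\,d\theta\le\eta W/2 .$$
The levels with $|L_\theta|<|R|/(4B)$ contribute at most $|R|\max w/(4B)\le|R|\min w/4\le W/2$ to the first integral. So one of the other levels has $|L_\theta\cap E|\le\eta|L_\theta|$. ∎

*Proof of Theorem 1.* Fix $h_1,\dots,h_m$. A tiny change to their constant terms ensures that none vanishes on $S_0$, without altering any predicted codeword. We exhibit a branch with the following property after each round $j$.

> **Invariant.** For $i\le j$, the frame $z_i$ represents $h_i$ on $S$ through some $\ell_i$. There are signs $s_1,\dots,s_j$ such that all but an $\eta$ fraction of $S$ satisfies $s_i\ell_i\ge\gamma$ for every $i\le j$.

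The signs may change from round to round. The invariant is vacuous for $j=0$, and for $j=m$ it gives $\eta$-homogeneity. Assume that it holds after round $j-1$.

*Starting round $j$.* Since $h_j$ is nonzero on $S\cap V$, it agrees on $V$ with a positive multiple of $u_j^\top Ax$ for some unit vector $u_j$. So $z_j$ represents $h_j$ through $\ell_j=u_j^\top z_j$.

The variable $(u_j^\top Ax)^2/\|Ax\|^2$ lies in $[0,1]$ and has mean at least $1/(2r)$ on $S\cap V$. It is therefore at least $1/(4r)$ on at least $|S\cap V|/(4r)\ge|S|/(4d)$ points. As $\|Ax\|_1\le\sqrt r\|Ax\|$, these points have $|\ell_j|\ge1/(2d)\ge\gamma$.

By the invariant, at most $|S|/(8d)$ of them have margin below $\gamma$ for an earlier index. After step 1, the set
$$G=\{x\in S:|\ell_i(x)|\ge\gamma\text{ for all }i\le j\}$$
thus has density at least $1/(8d)$ in the new $S$. We keep $G$ fixed during the round.

*Choosing moves.* If an active index has $|c_i|>2$, remove it by move (a). For that index, $\operatorname{sign}(c_i)\,\ell_i\ge1$ on all of $S$, and this remains true for the rest of the round.

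Otherwise, apply Lemma 1 to $G\cap S$ and proceed according to the set it provides.

- If it is a part with tag $(i,Q,\mu)$ and $u_i^\top Qu_i\ge1/4$, make move (b). Lemma 2 multiplies $\ell_i^2$ by at least $8/7$.
- If it is a part with tag $(i,Q,\mu)$ and $u_i^\top Qu_i<1/4$, make move (c). This is a correction, because $\operatorname{tr}(\rho_iQ)\ge1/2$.
- If it is the core $R$ and $u_i^\top Q_i(R,w)u_i\ge3/4$ for some active $i$ and some $w$, make move (d). This is a correction, because $\operatorname{tr}(\rho_iQ_i(R,w))<1/2$ by the definition of the core.
- If it is the core and there is no such pair $(i,w)$, go to step 3.

*Counting moves.* During the first $N$ moves the density of $G$ stays at least $1/(8d)-2N/B>0$, and Lemma 1 applies before each of them. In particular, $S$ always contains a point of $G$.

We stretch frame $i$ only when $|c_i|\le2$, and then $|\ell_i|\le3$ on $S$. On $G$, the value of $\ell_i^2$ starts at $\gamma^2$ or more. So frame $i$ is stretched at most $k=1+8\ln(9/\gamma^2)$ times in this round.

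Between stretches, $u_i$ is fixed, and Lemma 3 allows at most $64\ln d$ corrections. The number of moves is therefore at most $m(k+1)(64\ln d+1)\le N-1$. Thus we reach step 3.

*Finishing the round.* At step 3 we have $u_i^\top Q_i(R,w)u_i<3/4$ for all active $i$ and all weights $w$. Consequently
$$\operatorname{Var}_{P_{R,w}}\ell_i\ge\frac{1-u_i^\top Q_i(R,w)u_i}{128d}\ge\frac1{512d}.$$
Lemma 4 gives a choice that restores the invariant. The inactive indices contribute no exceptions.

*Cost.* Along this branch, each round divides $|S|$ by at most $d\cdot B^{3N}\cdot4B^2$. At step 3 each weight has at most $\log_2B+2$ nonempty level sets of the allowed form. Hence every node of the search has $\exp(O(mt\log(dt)))$ children, and the depth is at most $m(N+2)$. The logarithms of the size loss and of the number of nodes are both
$$O\big(mN\cdot mt\log(dt)\big)=O\big(m^3\sqrt d\,\ln^{7/2}(1/\eta)\big).$$

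A node takes expected time $\exp(O(mt\log(dt)))\operatorname{poly}(|S_0|)$. To test membership in an output set, we follow its branch. At each node we update the frames and evaluate a subspace test, at most $B^2$ quadratic inequalities, and at most one weight. This is a program of size at most $e^K$. ∎

The next result shows that the factor $\sqrt d$ and a polynomial factor in $m$ are both necessary. Its proof is in the Appendix.

**Theorem 2.** There is an absolute constant $c>0$ such that the following holds for $1/c\le m\le c\sqrt d$. Suppose a family of at most $e^K$ subsets of $\{\pm1\}^d$, each of density at least $e^{-K}$, contains a $c$-homogeneous set for every choice of $m$ affine functions. Then $K=\Omega(m\sqrt d)$.

## 5 Learning Linear Output Codes

We now use labels to select a good region from the list, and then repeat on the points that remain.

> **Algorithm 3: Learning by regions.**
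> **Input:** A labeled sample $S$ of size $n$, parameters $m$ and $\eta$.
> 1. While $|S|>\eta n$:
>    - Run Algorithm 2 on $S$.
>    - Among its outputs with at least $e^{-K}|S|$ points, choose the one whose most common label has the highest relative frequency.
>    - Append its program and this label to a list, and delete its points from $S$.
> 2. Output $\hat f(x)=$ the label of the first program that accepts $x$, or a default label if none does.

**Theorem 3.** Let $f^*$ be any function of $m$ halfspaces, and let $P$ be any distribution. From random labeled examples one can find, with probability at least $1-\delta$, a classifier with error at most $\epsilon$. The sample size and running time are
$$\exp\big(O(m^3\sqrt d\,\log^{7/2}d)\big)\cdot\operatorname{poly}(1/\epsilon,\log(1/\delta)).$$

*Proof.* First run Algorithm 3 with $\eta=1/(8d)$. Each iteration deletes at least an $e^{-K}$ fraction of the remaining points, so there are at most $e^K\ln(1/\eta)+1$ iterations. By Theorem 1, each chosen label is wrong on at most an $\eta$ fraction of its region. The training error is thus at most $2\eta$.

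The event $\hat f(x)\ne y$ is decided by a program of size $e^{O(K)}$. By Fact 2 and uniform convergence, $n=e^{O(K)}\log(1/\delta)$ examples give true error at most $3\eta<1/4$.

This learner has error below $1/4$ under every distribution, so AdaBoost.M1 [12] applies. On a sample of size $n'$, it produces a consistent weighted plurality vote of $O(\log n')$ such programs. The vote is itself a program of size $e^{O(K)}\operatorname{polylog}(n')$. Fact 2 then gives error at most $\epsilon$ for $n'=e^{O(K)}\operatorname{poly}(1/\epsilon,\log(1/\delta))$. ∎

## 6 Extensions to Noisy Labels and ReLU Networks

Since Algorithm 2 ignores labels, other problems can be handled by changing only the way a region is evaluated. In both results below, the sample size and running time are
$$\exp\big(O(m^3\sqrt d\,\log^{7/2}(d/\epsilon))\big)\cdot\operatorname{polylog}(1/\delta),$$
and the success probability is at least $1-\delta$.

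**Theorem 4.** Let $f^*$ be a function of $m$ halfspaces. Suppose that $\Pr(y\ne f^*(x)\mid x)\le\nu<1/2$ for every $x$, while the distribution of $x$ is arbitrary. Then Algorithm 3 finds $\hat f$ with $\Pr(\hat f(x)\ne y)\le\nu+\epsilon$, without knowing $\nu$.

*Proof.* Take $\eta=\min\{\epsilon/4,1/(8d)\}$. The bound on the number of iterations does not depend on the labels. Every region considered in any iteration is therefore cut out of the original sample by a program of size $e^{O(K)}$.

Apply uniform convergence to the sets accepted by such programs, and to their intersections with the fixed event $\{y\ne f^*(x)\}$. For $n=e^{O(K)}\log(1/\delta)$, every such set with $k$ sample points contains at most $\nu k+\eta^2e^{-K}n$ corrupted labels.

The region promised by Theorem 1 has $k\ge\eta e^{-K}n$. Its most common label is thus wrong on at most a $\nu+2\eta$ fraction of its points, and the chosen region does at least as well. The training error is at most $\nu+3\eta$, so the true error is at most $\nu+4\eta$. ∎

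**Theorem 5.** Let $f^*(x)=\sum_{i=1}^ma_i\max\{0,h_i(x)\}$, with arbitrary real coefficients, and let $P$ be any distribution. From examples $(x,f^*(x))$ one can find $\hat f$ with $\Pr_{x\sim P}(\hat f(x)\ne f^*(x))\le\epsilon$.

*Proof.* Take $\eta=\epsilon/(128d)$ and $k=\lceil8d/\epsilon\rceil$. We modify Algorithm 3 to attach a linear function to each sufficiently large region. A trial draws $k$ points independently from the region and solves for a linear function that fits them, using the zero function if none exists. We run $O(K+\log(1/\delta))$ trials per region, and choose the region and function with the highest rate of exact agreement.

Consider an $\eta$-homogeneous region. The target is linear on the points with its dominant codeword. With probability at least $1-k\eta\ge7/8$, all $k$ draws have that codeword. The fitted function is then correct at every point that has this codeword and lies in the span of the draws.

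Among any $k+1$ vectors, at most $d$ lie outside the span of the others. By symmetry, the expected fraction of the region outside the span of the draws is at most $d/(k+1)\le\epsilon/8$. Markov's inequality shows that, with probability at least $3/8$, the trial errs on at most an $\eta+\epsilon/4$ fraction of the region.

With probability at least $1-\delta/2$, every iteration has such a trial. The training error is then at most $2\eta+\epsilon/4$, and Fact 2 gives true error at most $\epsilon$. ∎

## 7 Conclusion and Discussion

Every linear output code of length up to nearly $d^{1/6}$ is almost constant on some large region from a subexponential list computed without labels. No assumption on the distribution is needed. This yields subexponential learners for these codes, with or without bounded label noise, and for ReLU networks with one hidden layer of the same width.

Two questions remain. The first is to close the gap between the exponents $m\sqrt d$ and $m^3\sqrt d$ in Theorems 2 and 1. Theorem 2 shows that arbitrary codes longer than about $\sqrt d$ require a different approach. The error-correcting condition of [4] forces $m>d$ and so lies outside our range. The second is whether a running time like ours can be achieved with only polynomially many labels.

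## Appendix for Homogeneous Regions

We use two known results.

- **Corruption bound [19].** There is $c_0\in(0,1/2)$ such that the following holds for large $n$. If $U,V\subseteq\{\pm1\}^n$ and $|v^\top x|\le c_0\sqrt n$ for all but a $c_0$ fraction of pairs $(x,v)\in U\times V$, then $|U||V|\le4^ne^{-c_0n}$.
- **Level-2 inequality [17].** If $U\subseteq\{\pm1\}^n$ has density at least $e^{-k}$ with $k\ge1$, then $\sum_{a\ne b}(\mathbb E_{x\in U}\,x_ax_b)^2=O(k^2)$.

*Proof of Theorem 2.* Take $c$ sufficiently small in terms of $c_0$ and the constant in the level-2 inequality. Fix $m$ thresholds $\theta_1,\dots,\theta_m$, symmetric about zero and spaced $c_0\sqrt d$ apart. For each $v\in\{\pm1\}^d$, consider the functions $v^\top x-\theta_i$. Their cells correspond to $m+1$ intervals of values of $v^\top x$.

By the pigeonhole principle, there are a set $U$ in the family, an interval $J$, and a set $V\subseteq\{\pm1\}^d$ of density at least $e^{-K}/(m+1)$, such that $v^\top x\in J$ for all but a $c$ fraction of pairs in $U\times V$.

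Suppose $J$ is bounded, with midpoint $\theta$. Let $r=\lfloor|\theta|\rfloor\le m\sqrt d\le cd$. Append $r$ ones to each $x\in U$, and append $r$ copies of $-\operatorname{sign}\theta$ to each $v\in V$. For all but a $c$ fraction of pairs, the new inner product has absolute value at most $c_0\sqrt d/2+1\le c_0\sqrt{d+r}$. The corruption bound gives
$$e^{-2K}/(m+1)\le4^re^{-c_0d}.$$
Hence $K=\Omega(d)$, which is $\Omega(m\sqrt d)$.

Suppose instead that $J$ is unbounded. Then $|v^\top x|\ge c_0(m-1)\sqrt d/2$ for at least half of the pairs, so $\mathbb E(v^\top x)^2=\Omega(m^2d)$. On the other hand, Cauchy–Schwarz and the level-2 inequality give
$$\mathbb E(v^\top x)^2=d+\sum_{a\ne b}\mathbb E_U[x_ax_b]\;\mathbb E_V[v_av_b]\le d+O\big((K+\ln m)^2\big).$$
Since $m\ge1/c$ is large, $K=\Omega(m\sqrt d)$ follows. ∎
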